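# Polynomial Lyapunov-Krasovskii Functionals Exhaust the Domain of Attraction of an Exponentially Stable Equilibrium in Systems with Discrete Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article proves a finite-dimensional converse Lyapunov-Krasovskii theorem for nonlinear retarded systems with finitely many constant delays, a continuously differentiable right-hand side, and an exponentially stable equilibrium. Every compact subset of the domain of attraction lies in a certified sublevel set of a functional of a simple form: a polynomial in the present value and finitely many Legendre coefficients of the history, plus one classical quadratic integral. The certificate consists of two inequalities in finitely many variables. If Legendre coefficients of monomials of the history are also admitted, polynomial functionals certify exactly those bounded sets that are uniformly attracted, and they bound the overshoot arbitrarily tightly. For polynomial systems, the inequalities have sum-of-squares proofs. For polynomial systems with one delay, this gives semidefinite programs whose results converge to the radius of uniform attraction. No bound on the required orders is given.

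**Index Terms.** Delay systems, Lyapunov-Krasovskii functional, converse theorem, domain of attraction, Legendre tau method, sums of squares.

## I. Introduction

Delayed sensing or actuation turns a nonlinear control loop into a retarded functional differential equation (RFDE)

$$\dot x(t)=f\big(x(t),x(t-h_1),\dots,x(t-h_m)\big),\qquad x(t)\in\mathbb R^n. \tag{1}$$

Throughout, $0<h_1<\dots<h_m=h$ are arbitrary constants, $f$ is continuously differentiable, and $f(0)=0$. Suppose the characteristic roots show that the zero equilibrium is exponentially stable. We then still do not know from which perturbations the loop recovers. How much of the domain of attraction can a Lyapunov argument in finitely many variables establish?

### A. Motivation: Linear versus Nonlinear Time-Delay System

Without delays, essentially all of it. Polynomial Lyapunov functions exist on bounded regions of exponential stability [2], and their sublevel sets approximate the domain of attraction [3].

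With delays, the usual procedure starts from a complete-type Lyapunov-Krasovskii (LK) functional $V$ of the linearization [4], [5]. One determines a lower bound $k_1|\phi(0)|^2\le V(\phi)$ and a radius $R$ within which $V$ still decreases along (1). The resulting estimate is

$$\{\phi:\ \|\phi\|_C\le R,\ V(\phi)<k_1R^2\}. \tag{2}$$

Scholl, Hagenmeyer, and Gröll [1] showed how to compute a tight $k_1$ from an ordinary differential equation (ODE) that approximates the linear RFDE. However, even the best $k_1$ cannot make up for $V$ being quadratic (Example 4.1). The classical converse theorems [6], [7] do cover nonlinear systems, but their functionals are defined through the unknown solutions and cannot be searched for.

Two observations in [1] suggest a way forward. First, LK functionals correspond to partial Lyapunov functions of the approximating ODE. Second, the complete-type functional splits into a part that is approximated in norm by finitely many Legendre coordinates, and explicit integrals that are not. We show that a structure of this kind persists for nonlinear systems, on the whole domain of attraction.

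### B. Objectives and Related Results

Our aim is to prove that the estimate (2) loses nothing once $V$ is chosen from a suitable class with finitely many parameters. Let the equilibrium be exponentially stable.

1. Every compact subset of the domain of attraction is contained in a certified set (2). For one delay, the functional has the form
$$V(\phi)=W(\chi)+\kappa\int_{-h}^0(1+h+\theta)\,|\phi(\theta)|^2\,d\theta, \tag{3}$$
where $W$ is a polynomial and $\chi$ is the state vector of the Legendre tau ODE. For several delays, there is one block of coordinates and one integral per delay.
2. With Legendre coefficients of monomials of $\phi$ as further coordinates, polynomial functionals cover every uniformly attracted bounded set. This includes uniformly attracted norm balls, which are not compact.
3. If $f$ is a polynomial, the conditions on $V$ have sum-of-squares (SOS) proofs, and they are convex in the unknown functional. If also $m=1$, a hierarchy of semidefinite programs converges to the radius of uniform attraction. This is the uniform version of the radius of attraction studied in [8].

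The closest converse results concern linear systems. Peet and Bliman [9] proved that quadratic functionals with polynomial kernels suffice. Bajodek, Seuret, and Gouaisbaut [10] proved the necessity of Legendre-based matrix inequalities of the kind introduced in [11]. Lemma A.2 below is a version of these results, and we use it only near the equilibrium.

For nonlinear RFDEs, sufficient conditions are available from SOS programming [12] and from Bessel-Legendre inequalities [13]. Miller, Korda, Magron, and Sznaier [14] obtain upper bounds on peak values over a finite horizon and conjecture that these are exact under a convexity assumption. Their class of functionals differs from ours, and we do not address that conjecture. To our knowledge, no finite-dimensional LK conditions have previously been shown to reach the whole domain of attraction of a general nonlinear RFDE.

Several ingredients come from the theory of ODEs. The decrease condition is of Zubov type [15], and its use for sharp peak bounds parallels [16]. We construct an available storage function in the sense of [17] and smooth it by mollification, as in [18]. The new step concerns the delayed values. The tau method [19] closes the equations for the Legendre coefficients by estimating these values. We leave the equations open and let an adversary choose them. As the order grows, the adversary can only add rapid oscillations to the true delayed values, and the integral in (3) charges for exactly these oscillations.

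*Structure.* Sec. II introduces the certificates. Sec. III states the converse theorem and derives its consequences, which Sec. IV illustrates. Sec. V relates the result to the Legendre tau ODE. The converse theorem is proved in Sec. VI, and Sec. VII concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $C=C([-h,0],\mathbb R^n)$ with the maximum norm $\|\cdot\|_C$, and $B_r=\{\phi\in C:\|\phi\|_C\le r\}$. The solution of (1) with initial function $\phi$ is $x(t;\phi)$, and $x_t(\theta)=x(t+\theta)$. The equilibrium is *exponentially stable* if all characteristic roots of the linearization have negative real parts. Its domain of attraction is $\mathcal A=\{\phi: x(t;\phi)\to0\}$. We set

$$\Pi(\phi)=\sup_{t\ge0}|x(t;\phi)|^2,\qquad R_K=\sup_{\phi\in K,\ t\ge -h}|x(t;\phi)| .$$

A nonempty set $K\subset C$ is *uniformly attracted* if its solutions exist for all $t\ge 0$, $R_K<\infty$, and $\sup_{\phi\in K}|x(t;\phi)|\to0$. Weak convergence in $L_2$ is denoted by $\rightharpoonup$.

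## II. The Finite-Dimensional Approach

### A. Coordinates

Let $w=(w_1,\dots,w_m)\in\mathbb R^{nm}$ stand for the delayed arguments of $f$. Fix a *degree* $d\ge1$ and an *order* $N\ge1$. The index $\alpha=(\alpha_1,\dots,\alpha_m)$, $\alpha_j\in\mathbb N_0^n$, runs over the exponents of all monomials $w^\alpha$ of total degree $1\le|\alpha|\le d$. For $\phi\in C$, put

$$\tau_\alpha=\min\{h_j:\alpha_j\ne0\},\qquad \phi_\alpha(\theta)=\prod_{j:\,\alpha_j\neq0}\phi(\theta+\tau_\alpha-h_j)^{\alpha_j},\quad \theta\in[-\tau_\alpha,0]. \tag{4}$$

For $d=1$, these are just the components of $\phi$ on the intervals $[-h_j,0]$. For $m=1$, they are the monomials $\phi(\theta)^\alpha$.

Let $p_{\alpha,k}$ be the orthonormal Legendre polynomials on $[-\tau_\alpha,0]$. For $u\in H:=\prod_\alpha L_2(-\tau_\alpha,0)$, define

$$\zeta_{\alpha,k}=\int_{-\tau_\alpha}^0p_{\alpha,k}u_\alpha\,d\theta,\qquad k=0,\dots,N-1, \tag{5}$$

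$$S(u)=\sum_\alpha\int_{-\tau_\alpha}^0u_\alpha^2\,d\theta,\qquad E(u)=\sum_\alpha\int_{-\tau_\alpha}^0(1+\tau_\alpha+\theta)\,u_\alpha^2\,d\theta. \tag{6}$$

With $u=(\phi_\alpha)_\alpha$, this gives $\zeta(\phi)$, $S(\phi)$, and $E(\phi)$. We write $\hat x=\phi(0)$ and $\chi=(\zeta,\hat x)$. For $m=d=1$, the vector $\chi$ consists, up to scaling, of the combined coordinates of [1, Appendix A]. In that case $E$ is the term $V_1+V_2$ of the splitting in [1, Sec. VI-B] with identity weights.

The minimum of $E(u)$ over all $u\in H$ with prescribed coefficients $\zeta$ is the quadratic form

$$q(\zeta)=\sum_\alpha\zeta_\alpha^\top\Gamma_\alpha^{-1}\zeta_\alpha,\qquad (\Gamma_\alpha)_{kl}=\int_{-\tau_\alpha}^0\frac{p_{\alpha,k}\,p_{\alpha,l}}{1+\tau_\alpha+\theta}\,d\theta. \tag{7}$$

It satisfies $|\zeta|^2\le q(\zeta)\le(1+h)|\zeta|^2$. Suppose that vectors $\zeta^N$ of orders $N\to\infty$ are bounded and converge entrywise to the Legendre coefficients of some $u\in H$. Then

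$$\liminf|\zeta^N|^2\ge S(u),\qquad \liminf q(\zeta^N)\ge E(u). \tag{8}$$

The first inequality follows from Parseval's identity. The second holds because the minimizers converge weakly to $u$ and $E$ is weakly lower semicontinuous.

### B. Exact Dynamics of the Coordinates

For a continuously differentiable $p$ and a continuous signal $g$,

$$\frac{d}{dt}\int_{-\tau}^0p(\theta)g(t+\theta)\,d\theta=p(0)g(t)-p(-\tau)g(t-\tau)-\int_{-\tau}^0p'(\theta)g(t+\theta)\,d\theta. \tag{9}$$

If $g$ is only integrable, the integral is absolutely continuous in $t$, and (9) holds almost everywhere.

Along a solution of (1), $(x_t)_\alpha(\theta)$ depends only on $t+\theta$, so (9) applies. Put $w_j=x(t-h_j)$, $v_{ij}=x(t+h_i-h_j)$ for $i<j$, and $\nu=(w,v)$. The value of $(x_t)_\alpha$ at $-\tau_\alpha$ is $w^\alpha$. If $\tau_\alpha=h_i$, its value at $0$ is

$$a_\alpha(\hat x,v)=\hat x^{\alpha_i}\prod_{j>i}v_{ij}^{\alpha_j}.$$

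The variables $v$ do not occur if $m=1$ or $d=1$. We obtain $\dot\chi=F(\chi,\nu)$, where $F$ is given by

$$\dot{\hat x}=f(\hat x,w),\qquad \dot\zeta_{\alpha,k}=p_{\alpha,k}(0)\,a_\alpha-p_{\alpha,k}(-\tau_\alpha)\,w^\alpha-\sum_{l<k}\langle p_{\alpha,k}',p_{\alpha,l}\rangle\,\zeta_{\alpha,l}. \tag{10}$$

Raising $N$ appends equations to (10) and leaves the existing ones unchanged. Moreover,

$$\dot E=\sigma-S,\qquad \sigma(\hat x,\nu)=\sum_\alpha\big((1+\tau_\alpha)a_\alpha^2-(w^\alpha)^2\big). \tag{11}$$

### C. Certificates

Fix $R>0$ and set $\bar S=\sum_\alpha\tau_\alpha R^{2|\alpha|}$. Define the compact sets

$$\mathcal X=\{\chi:|\hat x|\le R,\ |\zeta|^2\le\bar S\},\qquad \mathcal U=\{\nu:|w_j|\le R,\ |v_{ij}|\le R\},$$

$$\Omega=\big\{(\chi,\nu,S,E):\ \chi\in\mathcal X,\ \nu\in\mathcal U,\ |\zeta|^2\le S\le\bar S,\ q(\zeta)\le E\le(1+h)S\big\}.$$

Every $\phi\in B_R$ yields a point of $\Omega$. Each $a_\alpha$ contains a component of $\hat x$ as a factor. Hence, on $\mathcal X\times\mathcal U$,

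$$\sigma\le\beta|\hat x|^2-|w|^2,\qquad \beta:=\sum_\alpha(1+\tau_\alpha)R^{2|\alpha|-2}. \tag{12}$$

Neither $\bar S$ nor $\beta$ depends on $N$. For a smooth function $P(\chi,E)$, we define on $\Omega$

$$\dot P:=\nabla_\chi P\cdot F(\chi,\nu)+\partial_EP\,(\sigma-S).$$

**Definition 2.1.** A *certificate* with parameters $R,\lambda>0$, $d$, $N$ is a polynomial $P(\chi,E)$ with $P(0)=0$ such that, on $\Omega$,

$$G_1:=P-|\hat x|^2\ge0,\qquad G_2:=-\dot P-\lambda|\hat x|^2(R^2-P)\ge0. \tag{13}$$

Its functional is $V(\phi)=P(\chi(\phi),E(\phi))$.

For polynomial $f$, substitute $S=|\zeta|^2+s_1^2$ and $E=q(\zeta)+s_2^2$. In the variables $(\chi,\nu,s_1,s_2)$, the set $\Omega$ is described by the nonnegativity of

$$R^2-|\hat x|^2,\quad R^2-|w_j|^2,\quad R^2-|v_{ij}|^2,\quad \bar S-S,\quad (1+h)S-E. \tag{14}$$

The *quadratic module* generated by a list of polynomials consists of all combinations of $1$ and these polynomials with SOS coefficients. We call $P$ an *SOS certificate* if $G_1$ and $G_2$ belong to the quadratic module $\mathcal Q$ generated by (14). Both are affine in $P$. For fixed parameters and degrees, the search for an SOS certificate is therefore a semidefinite program.

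**Proposition 2.1.** *If a certificate exists, the equilibrium is exponentially stable. For every $c\in[0,R^2)$, the set $\{\phi\in B_R:V(\phi)\le c\}$ is positively invariant and uniformly attracted, and $\Pi(\phi)\le V(\phi)$ holds on it.*

*Proof.* Let $\phi$ belong to this set. As long as $x_t\in B_R$, (13) gives

$$R^2-V(x_t)\ge\big(R^2-V(\phi)\big)\exp\Big(\lambda\int_0^t|x|^2\Big).$$

Thus $|x(t)|^2\le V(x_t)\le V(\phi)<R^2$, and the solution never leaves $B_R$. Since $V\ge0$ there,

$$\int_0^\infty|x(t;\phi)|^2dt\le\frac1\lambda\ln\frac{R^2}{R^2-V(\phi)}. \tag{15}$$

For any $\phi\in C$, the polynomial $s\mapsto V(s\phi)$ vanishes at $0$ and is nonnegative nearby, so it is $O(s^2)$. As $s\to0$, $x(\cdot\,;s\phi)/s$ tends locally uniformly to the solution of the linearization. By (15) and Fatou's lemma, all solutions of the linearization are square integrable. This excludes characteristic roots with nonnegative real part.

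On the given set, both (15) and $|\dot x|$ are uniformly bounded. Hence, for any $\eta>0$, the number of intervals $[ih,(i+1)h]$ on which $|x|$ exceeds $\eta$ somewhere is uniformly bounded. All solutions therefore visit $B_\eta$ before a common time. The principle of linearized stability [20] then gives uniform attraction. ∎

## III. The Converse Theorem

### A. The Domain of Attraction

The main result is that Proposition 2.1 can be reversed, including the bound on $\Pi$.

**Theorem 3.1.** *Let the equilibrium of (1) be exponentially stable, and let $K\subset C$ be uniformly attracted. Let $R>R_K$ and $\varepsilon>0$. For every sufficiently small $\lambda>0$, there are $d$, $N$, and a certificate $P$ such that*

$$V(\phi)\le\Pi(\phi)+\varepsilon\qquad\text{for all }\phi\in K. \tag{16}$$

*The following can be achieved in addition.*

*(a) If $K$ is relatively compact in $L_2$, in particular if it is compact in $C$, then $d=1$ and $P=W(\chi)+\kappa E$ with a polynomial $W$ and $\kappa>0$.*

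*(b) If $f$ is a polynomial, then $d\le\max\{2,\deg f\}$ and $P$ is an SOS certificate. This can be combined with (a).*

The proof is given in Sec. VI. In case (a), it suffices to check (13) at $S=|\zeta|^2$ and $E=q(\zeta)$. For one delay, the conditions on the functional (3) thus become two inequalities in $n(N+2)$ variables:

$$\begin{aligned}W+\kappa q&\ge|\hat x|^2,\\ \nabla W\cdot F(\chi,w)+\kappa\big((1+h)|\hat x|^2-|w|^2-|\zeta|^2\big)&\le-\lambda|\hat x|^2\,(R^2-W-\kappa q).\end{aligned}$$

**Corollary 3.1.** *For a nonempty bounded set $K\subset C$, the following are equivalent.*

*(i) The equilibrium is exponentially stable and $K$ is uniformly attracted.*

*(ii) There is a certificate with $K\subset B_R$ and $\sup_KV<R^2$.*

*Proof.* Combine Proposition 2.1 with Theorem 3.1 for $\varepsilon<R^2-R_K^2$. ∎

**Corollary 3.2.** *Let the equilibrium be exponentially stable. Then $\mathcal A$ is the union of the sets $\{\phi\in B_R:V(\phi)<R^2\}$ over all certificates of the form in Theorem 3.1(a). Every compact subset of $\mathcal A$ lies in a single one of these sets.*

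*Proof.* By continuous dependence and local exponential stability, each point of $\mathcal A$ has a uniformly attracted neighborhood. Compact subsets of $\mathcal A$ are therefore uniformly attracted. Apply Theorem 3.1(a) and Proposition 2.1. ∎

**Remark 3.1.** A bounded subset $K$ of $\mathcal A$ need not be uniformly attracted [21]. However, if its solutions are uniformly bounded on $[0,3h]$, uniformity can fail only when arbitrarily small disturbances destroy convergence.

Indeed, the states at time $h$ then form a relatively compact set. If uniformity fails, its closure is not contained in $\mathcal A$. So some solutions $x^k$ from $K$ converge uniformly on $[0,3h]$ to a function $y$ that solves (1) for $t\ge h$ and has $y_h\notin\mathcal A$. Blend $x^k$ into $y$ on $[h,2h]$ with a fixed smooth cutoff. The result solves (1) up to an additive disturbance that is supported in $[h,3h]$ and tends to zero uniformly.

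### B. The Radius of Attraction

Let $m=1$, let $f$ be a polynomial, and consider the radius of uniform attraction

$$r^*=\sup\{r:\ B_r\text{ is uniformly attracted}\}.$$

We still have to express $\sup_{B_r}V<R^2$ in finitely many variables. By (5) and (6), $(\zeta,E)(\phi)=\int_{-h}^0\mathsf m(\theta,\phi(\theta))\,d\theta$ for a vector $\mathsf m$ of polynomials. For each $d$ and $N$, fix a dense sequence of unit vectors $e_1,e_2,\dots$, and define the numbers

$$\mathsf s_{r,i}=\int_{-h}^0\max_{|z|\le r}e_i^\top\mathsf m(\theta,z)\,d\theta,$$

which do not depend on $f$. For $r\le R$, the following polynomials are nonnegative at $(\chi(\phi),E(\phi))$ whenever $\phi\in B_r$:

$$r^2-|\hat x|^2,\qquad \bar S+(1+h)^2\bar S^2-|\zeta|^2-E^2,\qquad \mathsf s_{r,i}-e_i^\top(\zeta,E)\quad(i\le l). \tag{17}$$

The *program of level $l$* asks for an SOS certificate $P$ such that $R^2-1/l-P$ belongs to the quadratic module generated by (17). The degrees of $P$ and of all SOS coefficients are limited to $l$. This is a semidefinite feasibility problem.

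Consider the fractions $r$ with numerator and denominator at most $l$. Let $r_l$ be the largest one for which the program is feasible with some positive integers $R,\,1/\lambda,\,d,\,N\le l$, where $R\ge r$. Set $r_l=0$ if there is none.

**Theorem 3.2.** *If $m=1$, $f$ is a polynomial, and the equilibrium is exponentially stable, then $r_l$ is nondecreasing and converges to $r^*\in(0,\infty]$.*

*Proof.* Feasibility persists when $l$ is raised, and it implies $r\le r^*$ by Corollary 3.1.

Conversely, let $0<r<r^*$ be rational. Theorem 3.1(b) gives an SOS certificate with integers $R$ and $1/\lambda$ and with $\sup_{B_r}V<R^2$. Let $\mathcal M_r$ be the set of the integrals $\int\mathsf m(\theta,\phi(\theta))\,d\theta$ over all measurable $\phi$ with $|\phi|\le r$. As the integral of a bounded, measurable, compact-valued map, it is compact and convex [22]. Its support function has the value $\mathsf s_{r,i}$ at $e_i$.

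Each such $\phi$ is an $L_2$ limit of elements of $B_r$ with any prescribed end value $|\hat x|\le r$. Hence $P<R^2$ on $\{|\hat x|\le r\}\times\mathcal M_r$. The compact sets described by (17) decrease to this product as $l\to\infty$. Thus $P<R^2-1/l_0$ on the set with index $l_0$, for some $l_0$. By Putinar's theorem (Appendix C), $R^2-1/l_0-P$ belongs to the corresponding quadratic module. Therefore $r_l\ge r$ for all large $l$. ∎

## IV. Examples and Comparison

**Example 4.1.** Consider Wright's equation

$$\dot x(t)=-a\,x(t-1)\big(1+x(t)\big),\qquad 0<a<\pi/2.$$

The sign of $1+x(t)$ is constant for $t\ge0$. By the proof of Wright's conjecture [23], $\mathcal A=\{\phi:\phi(0)>-1\}$. For any quadratic functional, the set (2) is invariant under $\phi\mapsto-\phi$. If it is contained in $\mathcal A$, it thus lies in $\{|\phi(0)|<1\}$, however $V$, $k_1$, and $R$ are chosen.

In contrast, every compact subset of $\mathcal A$ has an SOS certificate of the form (3). An instance is the set of constant functions with values in $[-0.99,100]$. For $r<1$, the states reached from $B_r$ at time $1$ form a relatively compact set with values bounded away from $-1$. Hence $r^*=1$, and $r_l\to1$.

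The next example shows that the compactness assumption in Theorem 3.1(a) cannot be dropped.

**Example 4.2.** Consider $\dot x(t)=-x(t)+x(t-1)^3$ and, for $k\ge4$,

$$\phi_k(\theta)=2(\sin k\theta-\sin3k\theta),\qquad \tilde\phi_k(\theta)=2(\cos2k\theta-\cos k\theta).$$

All these functions have norm $4$ and vanish at $0$. Both sequences tend weakly to $0$, and their squares tend weakly to $4$. For $d=1$ and any $N$, they therefore give the same limit of $(\chi,E)$.

Their cubes, however, tend weakly to $0$ and $6$, respectively. The solutions from $\phi_k$ tend to zero uniformly on $[0,1]$, so $K=\{\phi_k:k\ge k_0\}$ is uniformly attracted for large $k_0$. The solutions from $\tilde\phi_k$ tend to $6(1-\mathrm e^{-t})$ on $[0,1]$. Since $6(1-\mathrm e^{-1})/\mathrm e>1$, for large $k$ they exceed $1$ on $[1,2]$ and hence forever after.

A certificate with $d=1$, $K\subset B_R$, and $\sup_KV<R^2$ would also cover $\tilde\phi_k$ for large $k$. So none exists. By Theorem 3.1(b), $d\le 3$ suffices.

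**Remark 4.1.** The integral in (3) cannot be omitted either. Let $m=d=1$ and $f(0,w)\ne0$ for some $|w|\le R$. Choose $\phi\in B_R$ with $\chi(\phi)=0$ and $\phi(-h)=w$. If a certificate did not depend on $E$, then $\Pi(\phi)\le V(\phi)=0$, which contradicts $\dot x(0)\ne0$.

## V. Interpretation in Terms of Partial Stability

Let $m=d=1$. The state of the Legendre tau ODE of order $N'$ is a polynomial $\varphi$ of degree at most $N'$. With $\tilde\varphi$ denoting its Legendre truncation to degree $N'-1$, the ODE reads [19], [1]

$$\tfrac{d}{dt}\varphi(0)=f\big(\varphi(0),\varphi(-h)\big),\qquad \partial_t\tilde\varphi=\partial_\theta\varphi. \tag{18}$$

A partial Lyapunov function is bounded below, and decreases, only in terms of $\hat x=\varphi(0)$; see [1, Sec. V]. A single certificate provides these two inequalities for all sufficiently high orders at once.

**Proposition 5.1.** *Let $W(\chi)+\kappa E$, $\kappa>0$, be a certificate of order $N$, and let $N'\ge N$. Put $V_y(\varphi)=W(\chi(\varphi))+\kappa E(\tilde\varphi)$. At every state $\varphi\in B_R$ of (18),*

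$$V_y\ge|\hat x|^2,\qquad \dot V_y\le-\lambda|\hat x|^2(R^2-V_y).$$

*Proof.* Put $w=\varphi(-h)$. The point $(\chi(\varphi),w,S(\tilde\varphi),E(\tilde\varphi))$ lies in $\Omega$, and integration by parts gives $\dot\chi=F(\chi,w)$.

Write $\varphi=\tilde\varphi+b\,\ell$, where $b\in\mathbb R^n$ and $\ell$ is the Legendre polynomial of degree $N'$ with $\ell(0)=1$. Then $\int\ell^2=h/(2N'+1)$. With $\omega=1+h+\theta$, the polynomial $\omega\varphi'-N'b\,\ell$ has degree below $N'$. Therefore

$$\tfrac d{dt}E(\tilde\varphi)=2\int\omega\,\varphi^\top\varphi'-2N'|b|^2\int\ell^2=\sigma-S(\tilde\varphi)-h|b|^2 .$$

This is the identity behind the two lemmata on $V_1$ and $V_2$ in [1, Appendix A]. It shows that $\dot V_y\le\dot P$, and (13) completes the proof. ∎

If $\varphi$ is the tau discretization of $\phi$, then $V(\phi)=V_y(\varphi)+\kappa\big(E(\phi)-E(\tilde\varphi)\big)$. So the exact LK functional of the nonlinear RFDE is a partial Lyapunov function of the ODE plus an explicit truncation term.

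## VI. Convergence

This section proves Theorem 3.1. We regard (10) as a control system with a free input $\nu\in\mathcal U$, and first determine what this freedom amounts to as $N\to\infty$.

### A. Limits of the Finite-Dimensional Systems

Fix $R$ and $d$. A *path* of order $N$ and length $T\ge0$ consists of an absolutely continuous $\chi:[0,T]\to\mathcal X$ and a measurable $\nu:[0,T]\to\mathcal U$. Its *residual* is $\int_0^T|\dot\chi-F(\chi,\nu)|\,dt$. Beyond its end, we continue a path with constant $\chi$ and with $\nu=0$.

**Lemma 6.1.** *Consider paths $(\chi^N,\nu^N)$ of orders $N\to\infty$, with lengths $T_N\to T<\infty$ and residuals tending to zero. Along a subsequence, there are a continuous function $x$ and functions $u_\alpha\in L_2(-\tau_\alpha,T)$ with the following properties, where $u_t:=(u_\alpha(t+\cdot))_\alpha\in H$.*

*(a) Uniformly on $[0,T]$, $\hat x^N(t)\to x(t)$, and each $\zeta^N_{\alpha,k}(t)$ tends to the corresponding Legendre coefficient of $u_t$. The values at $T_N$ tend to the values of these limits at $T$.*

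*(b) On $(0,T)$, $a_\alpha(\hat x^N,v^N)\rightharpoonup u_\alpha$ and $(w^N)^\alpha\rightharpoonup u_\alpha(\cdot-\tau_\alpha)$.*

*Proof.* Each component of $F$ is bounded on $\mathcal X\times\mathcal U$ independently of $N$. Thus each coordinate of $\chi^N$ is uniformly Lipschitz, up to an error bounded by the residual. The Arzelà-Ascoli theorem and a diagonal argument give a subsequence along which every coordinate converges uniformly on $[0,T+1]$. We may also assume $a_\alpha(\hat x^N,v^N)\rightharpoonup\bar a_\alpha$ and $(w^N)^\alpha\rightharpoonup\bar b_\alpha$.

Fix $\alpha$ and drop it from the notation. The limits $\zeta_k(t)$ satisfy $\sum_k\zeta_k(t)^2\le\bar S$, so they are the Legendre coefficients of some $U(t)\in L_2(-\tau,0)$. Passing to the limit in the integrated form of (10) gives, for every polynomial $p$,

$$\tfrac d{dt}\langle U(t),p\rangle=p(0)\,\bar a(t)-p(-\tau)\,\bar b(t)-\langle U(t),p'\rangle .$$

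Define $u=U(0)$ on $(-\tau,0)$ and $u=\bar a$ on $(0,T)$. Put $\tilde U(t)=U(t)-u(t+\cdot)$ and $\tilde b=\bar b-u(\cdot-\tau)$. Subtracting (9) gives

$$\tfrac d{dt}\langle\tilde U(t),p\rangle=-p(-\tau)\,\tilde b(t)-\langle\tilde U(t),p'\rangle,\qquad \tilde U(0)=0.$$

The shifted polynomial $p(\cdot+t)$ is a finite combination of fixed polynomials with smooth coefficients. The product rule therefore yields $\frac d{dt}\langle\tilde U(t),p(\cdot+t)\rangle=-p(t-\tau)\tilde b(t)$. After integration,

$$\int_{-\tau}^{t-\tau}\tilde b(s+\tau)\,p(s)\,ds+\int_{t-\tau}^{t}\tilde U(t)(s-t)\,p(s)\,ds=0 .$$

The two intervals do not overlap, and polynomials are dense in $L_2(-\tau,t)$. Hence $\tilde U(t)=0$ for all $t\in[0,T]$, and $\tilde b=0$. ∎

### B. A Polynomial That Is Almost a Certificate

Assume the hypotheses of Theorem 3.1. We may take $\varepsilon\le\min\{1,R^2-R_K^2\}$, and it suffices to prove (16) with $8\varepsilon$ in place of $\varepsilon$. Let $\delta$ and $C_1$ be the constants from Lemma A.1. Put $M=R^2+1$, and fix any

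$$0<\lambda\le\varepsilon/(MC_1).$$

Let $L>0$ be a Lipschitz constant of $f$ on the set where $|\hat x|\le R$ and all $|w_j|\le R$. We treat two cases in parallel.

- **Case 1** ($K$ relatively compact in $L_2$). Let $d=1$, and let $c$ be any number with $c\ge ML^2/\delta^2$.
- **Case 2** (general $K$). Let $c=0$. Choose $d\ge2$ such that some polynomial $f_d$ of degree at most $d$ satisfies $|f-f_d|\le\delta/(2\sqrt h)$ on that set. For polynomial $f$, take $d=\max\{2,\deg f\}$.

Given an order $N_0\le N$, we write $\chi^0=(\zeta^0,\hat x)$ for the part of $\chi$ with $k<N_0$.

**Proposition 6.1.** *In either case, for every $\mu>0$ and every $N_0$, there are $N\ge N_0$ and a polynomial $W_1(\chi)$ such that, on $\mathcal X\times\mathcal U$,*

$$|\hat x|^2-cq\le W_1\le M+1-c|\zeta^0|^2, \tag{19}$$

$$\nabla W_1\cdot F+c(\sigma-|\zeta|^2)\le-\lambda|\hat x|^2(M-W_1-cq)+\mu, \tag{20}$$

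*and*

$$W_1(\chi(\phi))+cE(\phi)\le\Pi(\phi)+3\varepsilon\qquad\text{for all }\phi\in K. \tag{21}$$

*Proof. Step 1: A value function.* Choose $\mu_0>0$ with $\mu_0\big(M+1+c(1+h)\bar S\big)\le\mu/2$. For a path of order $N$, set

$$\vartheta(t)=\lambda|\hat x(t)|^2+\mu_0,\qquad D(t)=\exp\Big(-\int_0^t\vartheta\Big),$$

$$\begin{aligned}J={}&\int_0^TD\,\Big[\lambda M|\hat x|^2+c\big(\sigma-|\zeta|^2-\vartheta q\big)-N|\dot\chi-F(\chi,\nu)|\Big]dt\\&+D(T)\big[|\hat x(T)|^2-cq(\zeta(T))\big].\end{aligned}$$

Let $U_N(\chi)$ be the supremum of $J$ over all paths, of any length, that start at $\chi$. Paths of length zero show that $U_N\ge|\hat x|^2-cq$. Because $D(t)\le\mathrm e^{-\mu_0t}$, there is a constant $C_0$, independent of $N$, that bounds the absolute values of $U_N$, of the terminal bracket, and of $J$ without its residual term.

Concatenating paths gives, for every path,

$$U_N(\chi(0))\ge\int_0^TD\,[\cdots]\,dt+D(T)\,U_N(\chi(T)), \tag{22}$$

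with the same integrand as in $J$. The set $\mathcal X$ is convex. Traversing a segment in a time $T\to0$ in (22) shows that $U_N$ is Lipschitz with constant $N$.

At an interior point of differentiability, apply (22) to the path $\chi+tF(\chi,\nu)$ with constant $\nu$. Its residual is $o(T)$. We obtain, for almost every $\chi\in\mathcal X$ and all $\nu\in\mathcal U$,

$$\nabla U_N\cdot F+c(\sigma-|\zeta|^2)\le-\lambda|\hat x|^2(M-U_N-cq)+\mu_0(U_N+cq). \tag{23}$$

Steps 2 to 4 will show that

$$\limsup_{N\to\infty}\ \sup_{\mathcal X}\big(U_N+c|\zeta^0|^2\big)\le M, \tag{24}$$

$$\limsup_{N\to\infty}\ \sup_{\phi\in K}\big(U_N(\chi(\phi))+cE(\phi)-\Pi(\phi)\big)\le2\varepsilon. \tag{25}$$

*Step 2: Passing to the limit.* Take a subsequence of orders, together with initial points, that realizes the upper limit in (24) or (25). Let $\eta>0$, and choose $T^*$ with $2C_0\mathrm e^{-\mu_0T^*}\le\eta$. Cutting a path at $T^*$ lowers $J$ by at most $\eta$. So there are paths from these initial points with lengths $T_N\le T^*$ and values $J_N\ge U_N-2\eta$. Their residuals are at most $(2C_0+2\eta)\mathrm e^{\mu_0T^*}/N$.

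After passing to a subsequence, Lemma 6.1 applies. As $\eta$ is arbitrary, it suffices to prove the asserted bounds with $J_N$ in place of $U_N$. From now on, $\vartheta$ and $D$ refer to the limit $x$. They are the uniform limits of the corresponding functions of the paths.

We may assume that $w^N\rightharpoonup\bar w$ and $|w^N-\bar w|^2\rightharpoonup\Delta\ge0$. The function $\Delta$ measures the oscillations of the input. In Case 1, we have $|w^N|^2\rightharpoonup|\bar w|^2+\Delta$, so Lemma 6.1(b) and (9) give

$$\sigma(\hat x^N,\nu^N)\rightharpoonup\tfrac d{dt}E(u_t)+S(u_t)-\Delta .$$

By (8) and Fatou's lemma, the upper limit of the terms of $J_N$ that carry the factor $c$ is at most

$$c\int_0^TD\Big(\tfrac d{dt}E(u_t)-\vartheta E(u_t)-\Delta\Big)dt-cD(T)E(u_T)=-cE(u_0)-c\int_0^TD\Delta\,dt .$$

In Case 2 there are no such terms. In both cases, therefore,

$$\limsup J_N+cE(u_0)\le\lambda M\int_0^TD|x|^2dt+D(T)|x(T)|^2-c\int_0^TD\Delta\,dt. \tag{26}$$

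Since $\lambda|x|^2D\le-\dot D$ and $|x|^2\le M$, every $t\in[0,T]$ satisfies

$$\lambda M\int_t^TD|x|^2ds+D(T)|x(T)|^2\le MD(t). \tag{27}$$

The limit of $|\zeta^0|^2$ at the initial points is at most $S(u_0)\le E(u_0)$. Thus (26), together with (27) at $t=0$, proves (24).

*Step 3: Comparison with a disturbed RFDE.* For (25), the initial points are $\chi(\phi^N)$ with $\phi^N\in K$. We may assume $\Pi(\phi^N)\to\bar\Pi$. Let $x^N$ equal $\phi^N$ on $[-h,0]$ and $\hat x^N$ afterwards. Let

$$z^N(t)=\big(x^N(t-h_1),\dots,x^N(t-h_m)\big)$$

be its true delayed values. Along a further subsequence,

$$f(\hat x^N,w^N)-f(\hat x^N,z^N)\rightharpoonup\xi .$$

The primitives of a bounded weakly convergent sequence converge uniformly. Hence, uniformly on $[0,T]$,

$$x^N(t)=\phi^N(0)+\int_0^t\big(f(x^N,z^N)+\xi\big)\,ds+o(1).$$

Let $t_*$ be the largest $t\le T$ with $\|\xi\|_{L_2(0,t)}\le\delta$. Let $y^N$ solve (1) from $\phi^N$ with an additive disturbance that equals $\xi$ up to $t_*$ and zero afterwards. By Lemma A.1, $|y^N|\le R$. Gronwall's inequality gives $x^N-y^N\to0$ uniformly on $[0,t_*]$. By Lemma A.1 and the choice of $\lambda$,

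$$|x(t)|^2\le\bar\Pi+\varepsilon\ \text{ on }[0,t_*],\qquad \lambda M\int_0^{t_*}D|x|^2dt\le\varepsilon. \tag{28}$$

If $t_*=T$, the right-hand side of (26) is consequently at most $\bar\Pi+2\varepsilon$.

*Step 4: The size of the disturbance.* In Case 1, we may assume that $\phi^N$ converges in $L_2$. Lemma 6.1 then shows that $E(\phi^N)\to E(u_0)$ and that $z^N\to\bar w$ strongly in $L_2(0,T)$. Therefore

$$\int_0^{t_*}|\xi|^2dt\le L^2\lim\int_0^{t_*}|w^N-z^N|^2dt=L^2\int_0^{t_*}\Delta\,dt .$$

If $t_*<T$, the left-hand side equals $\delta^2$. Since $D$ decreases,

$$c\int_0^TD\Delta\,dt\ge cD(t_*)\,\delta^2/L^2\ge MD(t_*).$$

By (27) and (28), the right-hand side of (26) is then at most $\varepsilon$. This proves (25) in Case 1.

In Case 2, we show that $t_*=T$ always holds. Apply Lemma 6.1(b) to the components of $w_j$ and to their squares, which is possible because $d\ge2$. On $(h_j,T)$, they converge weakly to the components of $x(\cdot-h_j)$ and to their squares. Hence $w_j^N\to x(\cdot-h_j)$ strongly on that interval. The same holds for $z_j^N$. In particular, $\xi=0$ on $(h,T)$.

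Next, consider $(h_{i-1},h_i)\cap(0,T)$, where $h_0=0$. Split an exponent as $\alpha=\alpha'+\alpha''$, where $\alpha'$ contains the blocks $j<i$ and $\alpha''$ the blocks $j\ge i$. The factors $(w^N)^{\alpha'}$ and $(z^N)^{\alpha'}$ converge strongly to the same limit. If $\alpha''\ne0$, then $\tau_{\alpha''}\ge h_i$, and (4) gives

$$(z^N(t))^{\alpha''}=\phi^N_{\alpha''}(t-\tau_{\alpha''}).$$

The functions $\phi^N_{\alpha''}$ are bounded, and their Legendre coefficients converge by Lemma 6.1(a) at $t=0$. So this factor converges weakly to $u_{\alpha''}(\cdot-\tau_{\alpha''})$. By Lemma 6.1(b), so does $(w^N)^{\alpha''}$.

It follows that $(w^N)^\alpha-(z^N)^\alpha\rightharpoonup0$ for all $|\alpha|\le d$, and thus $f_d(\hat x^N,w^N)-f_d(\hat x^N,z^N)\rightharpoonup0$. By the choice of $f_d$, we have $|\xi|\le\delta/\sqrt h$ almost everywhere. Since $\xi$ vanishes after time $h$, we get $\|\xi\|_{L_2(0,T)}\le\delta$. This proves (25) in Case 2.

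*Step 5: Polynomial approximation.* Fix $N\ge N_0$ so large that the suprema in (24) and (25) are at most $M+\frac12$ and $\frac52\varepsilon$. The last term in (23) is then at most $\mu/2$. Take a smooth probability density $\varrho$ with support in the interior of $\mathcal X$, and set

$$U^s(\chi)=\int U_N\big((1-s)\chi+sy\big)\varrho(y)\,dy,\qquad 0<s<1.$$

This function is smooth in a neighborhood of $\mathcal X$, and it tends to $U_N$ uniformly as $s\to0$. We have $|\nabla U_N|\le N$, and all other terms in (23) are uniformly continuous. Averaging (23) therefore shows that $U^s$ satisfies (20) with $\mu/2+o(1)$ in place of $\mu$.

Finally, approximate $U^s$ together with its gradient by a polynomial, uniformly on $\mathcal X$. Add a small constant to restore the lower bound in (19). The remaining inequalities have enough slack to survive these changes. ∎

### C. Proof of Theorem 3.1

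The error $\mu$ in (20) matters only near the equilibrium. There we pass to a quadratic functional.

*1) Choice of constants.* Let $N_0,W_0,\gamma,\rho$ be given by Lemma A.2 for the present $R$ and $d$. Choose $c'>0$ with

$$c'(\beta+1)\le\lambda,\qquad c'(1+h)\bar S\le\varepsilon .$$

Then choose $\kappa$ with

$$\kappa\gamma\ge2,\qquad \kappa\gamma\rho^2\ge M+6,\qquad \kappa\ge4\lambda R^2,\qquad \kappa\ge c'+ML^2/\delta^2 .$$

In Case 1, set $c=\kappa-c'$. In both cases, $0\le c\le\kappa$. Put

$$P_0=\kappa(W_0+E),\qquad \Sigma=|\hat x|^2+|w|^2+S .$$

Using only $E\ge|\zeta^0|^2$, $S\ge|\zeta^0|^2$, and $\nu\in\mathcal U$, Lemma A.2 gives

$$P_0\ge2|\hat x|^2+\tfrac\kappa2E,\qquad\text{and}\qquad \dot P_0\le-\tfrac\kappa2\Sigma\ \text{ if }|\chi^0|\le\rho. \tag{29}$$

On $\Omega$, we also have $P_0\le C_2\Sigma$ with a constant $C_2$ that is independent of $N\geq N_0$. Apply Proposition 6.1 with $\mu=c'\varepsilon/C_2$, and define

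$$P_1=W_1+(c+c')E+3\varepsilon,\qquad Z=P_1-P_0 .$$

By (12), (19), (20), and $M=R^2+1$, it holds on $\Omega$ that

$$P_1\ge|\hat x|^2+3\varepsilon,\qquad \dot P_1\le-\lambda|\hat x|^2(R^2+3\varepsilon-P_1)+\mu-c'\Sigma. \tag{30}$$

Furthermore, $c(E-|\zeta^0|^2)\le\kappa(E-|\zeta^0|^2)$. The upper bound in (19) and Lemma A.2 thus give

$$Z\le M+1+4\varepsilon-\kappa\big(W_0+|\zeta^0|^2\big)\le M+5-\kappa\gamma|\chi^0|^2. \tag{31}$$

*2) A smooth minimum.* Let $\psi$ be the mollification of $s\mapsto\min\{0,s\}$ with an even smooth probability density supported in $[-\varepsilon,\varepsilon]$. Then $\psi(s)=s$ for $s\le-\varepsilon$, $\psi(s)=0$ for $s\ge\varepsilon$, and $0\le\psi'\le1$. Set $\bar P=P_0+\psi(Z)$. Then $\bar P\le P_1$ and

$$\dot{\bar P}=\big(1-\psi'(Z)\big)\dot P_0+\psi'(Z)\,\dot P_1 .$$

Where $Z\ge\varepsilon$, we have $\bar P=P_0$. Where $Z\le\varepsilon$, we have $\bar P\ge P_1-\varepsilon\ge|\hat x|^2+2\varepsilon$. In particular, $\bar P\ge0$ on $\Omega$. We now estimate each of the two derivatives where its weight is nonzero.

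- If $\psi'(Z)<1$, then $Z>-\varepsilon$, so $|\chi^0|<\rho$ by (31). Hence (29) gives $\dot P_0\le-\lambda|\hat x|^2(R^2-\bar P)-\frac\kappa4\Sigma$.
- If $\psi'(Z)>0$, then $Z<\varepsilon$, so $P_0\ge2\varepsilon$ and $\mu\le\frac{c'}2\Sigma$. Hence (30) gives $\dot P_1\le-\lambda|\hat x|^2(R^2-\bar P)-\frac{c'}2\Sigma$.

Since $\Omega$ is compact, there is $\gamma_1\in(0,\kappa/4]$ such that, on $\Omega$,

$$\bar P-|\hat x|^2\ge2\gamma_1(|\hat x|^2+E),\qquad -\dot{\bar P}-\lambda|\hat x|^2(R^2-\bar P)\ge2\gamma_1\Sigma .$$

By (21), $\bar P\le P_1\le\Pi+7\varepsilon$ on $K$.

*3) A polynomial.* Let $Z_0\ge3\varepsilon$ be the value of $Z$ at the origin. The function $\psi(s)/(s-Z_0)^3$ is smooth because $\psi$ vanishes near $Z_0$. Approximate it, with its derivative, within $\eta$ by a polynomial $\hat\psi$ on an interval containing $Z(\Omega)$. Set

$$P=P_0+(Z-Z_0)^3\,\hat\psi(Z). \tag{32}$$

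On $\Omega$, both $|P-\bar P|$ and $|\dot P-\dot{\bar P}|$ are at most a constant times $\eta\,(Z-Z_0)^2$. In turn, $(Z-Z_0)^2$ is at most a constant times $|\hat x|^2+E$, and $|\hat x|^2+E\le(1+h)\Sigma$. For small $\eta$, we thus obtain

$$G_1\ge\gamma_1(|\hat x|^2+E),\qquad G_2\ge\gamma_1\Sigma\qquad\text{on }\Omega, \tag{33}$$

as well as $V\le\Pi+8\varepsilon$ on $K$. Since $P(0)=0$, $P$ is a certificate.

In Case 1, $c+c'=\kappa$, so $Z$ does not depend on $E$. Then (32) has the form $W(\chi)+\kappa E$, which proves (a).

*4) SOS representations.* Let $f$ be a polynomial, and use the variables $(\chi,\nu,s_1,s_2)$. By (32), $P-P_0$ vanishes to third order at $(\chi,E)=0$.

Apply Lemma A.3 to $G_1$ with $z=(\chi,s_2)$. It is positive for $z\ne0$ by (33). Its lowest-order part $P_0-|\hat x|^2$ is a positive definite quadratic form in $z$ by (29). Hence $G_1\in\mathcal Q$.

For $G_2$, let $z=(\chi,w,s_1,s_2)$ and $\gamma_2=\gamma_1/(2+2h)$, and consider

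$$G=G_2-\gamma_2\big((1+h)S-E\big).$$

At $z=0$, the functions $F$ and $\nabla W_0$ vanish, and $\sigma$, $S$, $E$ vanish to second order. So $G$ has no terms of degree below two in $z$. By (33), $G\ge\gamma_2(\Sigma+E)$ on $\Omega$, and $\Sigma+E$ is a positive definite quadratic form in $z$.

The part of $G_2$ that is quadratic in $z$ agrees with that of $-\dot P_0-\lambda R^2|\hat x|^2$. By (29), the latter expression is at least $\frac\kappa4\Sigma$ for all small $z$ and all admissible $v$, whether or not $E\le(1+h)S$. The quadratic part of $G$ is therefore also at least $\gamma_2(\Sigma+E)$. Lemma A.3 gives $G\in\mathcal Q$, and hence $G_2\in\mathcal Q$. This proves (b). ∎

## VII. Conclusion

For systems (1) with an exponentially stable equilibrium, the Lyapunov-Krasovskii method can be restricted to polynomials in finitely many coordinates without losing any uniformly attracted bounded set. On compact sets, it suffices to add one quadratic integral term to a polynomial in the linear Legendre coordinates. For one delay, the resulting functional is a partial Lyapunov function of the Legendre tau ODE plus a truncation term, which extends the correspondence found in [1] to nonlinear systems. For polynomial systems with one delay, the radius of uniform attraction is the limit of the results of semidefinite programs.

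The proof rests on compactness. It gives no bound on the order $N$ or on the degree of $P$, and no rate for $r_l\to r^*$. We have not tested the programs numerically, and their size grows quickly with $N$.

## Appendix

### A. Robustness of Uniform Attraction

**Lemma A.1.** *Let the equilibrium be exponentially stable, let $K$ be uniformly attracted, and let $\varepsilon>0$. There are $\delta,C_1>0$ with the following property. If $\phi\in K$ and $\|\xi\|_{L_2(0,\infty)}\le\delta$, then the solution of*

$$\dot y(t)=f\big(y(t),y(t-h_1),\dots,y(t-h_m)\big)+\xi(t),\qquad y_0=\phi,$$

*exists for all $t\ge0$ and satisfies $|y(t)|^2\le\Pi(\phi)+\varepsilon$ and $\int_0^\infty|y|^2dt\le C_1$.*

*Proof.* The variation-of-constants formula for the linearization [20] and Gronwall's inequality give $\rho_1,L_1,\omega>0$ such that

$$\|y_t\|_C\le L_1\mathrm e^{-\omega(t-t_0)}\|y_{t_0}\|_C+L_1\int_{t_0}^t\mathrm e^{-\omega(t-s)}|\xi(s)|\,ds$$

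as long as $y_s\in B_{\rho_1}$ on $[t_0,t]$. Suppose $\|y_{t_0}\|_C\le2\delta_1$ and $\|\xi\|_{L_2}\le\delta_1$. For small $\delta_1$, the Cauchy-Schwarz inequality keeps the right-hand side below $\min\{\rho_1,\sqrt\varepsilon\}$. The estimate then holds for all $t\ge t_0$, and Young's convolution inequality bounds $\int_{t_0}^\infty|y|^2$ uniformly.

Choose $t_0$ such that all undisturbed solutions from $K$ lie in $B_{\delta_1}$ at time $t_0$. These solutions are bounded by $R_K$. Gronwall's inequality therefore shows that $y-x(\cdot\,;\phi)\to0$ as $\delta\to0$, uniformly on $[0,t_0]$ and uniformly in $\phi\in K$ and $\xi$. A sufficiently small $\delta\le\delta_1$ has the asserted property. ∎

### B. A Quadratic Functional near the Equilibrium

The following argument approximates the kernels of the complete-type functional by polynomials, as in [9], [10].

**Lemma A.2.** *Let the equilibrium be exponentially stable, and fix $R$ and $d$. There are an order $N_0$, a quadratic form $W_0(\chi^0)$, and $\gamma,\rho>0$ such that*

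$$W_0+\tfrac12|\zeta^0|^2\ge\gamma|\chi^0|^2\quad\text{for all }\chi^0,$$

$$\nabla W_0\cdot F+\sigma\le\tfrac12\big(|\zeta^0|^2-|\hat x|^2-|w|^2\big)\quad\text{if }|\chi^0|\le\rho,\ \nu\in\mathcal U .$$

*Proof.* Let $A_0,\dots,A_m$ be the coefficient matrices of the linearization, and let $X$ be its fundamental matrix, with $X(t)=0$ for $t<0$. Give each delayed term its own history $u_j$ on $[-h_j,0]$, and write $\|u\|^2=\sum_j\|u_j\|_{L_2}^2$. The solution with $x(0)=\hat x$ is

$$x(t)=X(t)\hat x+\sum_j\int_{-h_j}^0X(t-h_j-\theta)A_ju_j(\theta)\,d\theta .$$

With the delay Lyapunov matrix $\Psi(s)=\int_0^\infty X(t)^\top X(t+s)\,dt$, the functional $V_0=\int_0^\infty|x|^2dt$ becomes

$$\begin{aligned}V_0={}&\hat x^\top\Psi(0)\hat x+2\sum_j\int\hat x^\top\Psi(-h_j-\theta)A_ju_j(\theta)\,d\theta\\&+\sum_{i,j}\iint u_i(\theta')^\top A_i^\top\Psi(\theta'+h_i-\theta-h_j)A_ju_j(\theta)\,d\theta\,d\theta' .\end{aligned}$$

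The function $\Psi$ is continuous, and its restriction to $[-h,0]$ is continuously differentiable [4]. Moreover, $\Psi(0)\succ0$ and $\|X\hat x\|_{L_2}\le V_0^{1/2}+\text{const}\,\|u\|$. Hence $V_0+\frac14\|u\|^2\ge\gamma_0|\hat x|^2$ for some $\gamma_0\in(0,\frac14]$.

Let the $u_j$ be continuous, with $u_j(0)=\hat x$ and $u_j(-h_j)=w_j$. The derivative of $V_0$ along the linear system is $-|\hat x|^2$. When it is computed term by term, the single integrals contribute values of $\Psi$ and $\Psi'$, by (9). The double integrals contribute only values of $\Psi$, because their kernels depend on $\theta'-\theta$ alone.

Replace $\Psi$ in the single integrals by a polynomial that is close in $C^1([-h,0])$. In the double integrals, replace it by one that is close in $C([-h,h])$. This gives a quadratic form $\tilde W$ in $\hat x$ and the first $N_0$ Legendre coefficients of the $u_j$, for some $N_0$. Let $F^{\rm lin}$ denote (10) with $f$ linearized. For any prescribed $\eta>0$, we can achieve

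$$|\tilde W-V_0|\le\eta\big(|\hat x|^2+\|u\|^2\big),\qquad \nabla\tilde W\cdot F^{\rm lin}\le-|\hat x|^2+\eta\big(|\hat x|^2+|w|^2+\|u\|^2\big).$$

Continuous functions with prescribed end values are dense in $L_2$. Both inequalities therefore hold for arbitrary, unrelated $\hat x$, $w$, and $u$. Given $\chi^0$, take for the $u_j$ the polynomials whose coefficients are the entries of $\zeta^0$ with $|\alpha|=1$. Then $\|u\|\le|\zeta^0|$.

Put $W_0=(\beta+1)\tilde W$, with $(\beta+1)\eta=\gamma_0/2$. The first assertion follows with $\gamma=\gamma_0/2$. By (12), for $|\hat x|\le R$ and $\nu\in\mathcal U$,

$$\nabla W_0\cdot F^{\rm lin}+\sigma\le-|\hat x|^2-|w|^2+\tfrac14\big(|\chi^0|^2+|w|^2\big).$$

For every $\eta'>0$, the nonlinear remainder of $f$ is at most $\eta'|(\hat x,w)|+C_{\eta'}|(\hat x,w)|^2$ on this bounded range of $(\hat x,w)$. Also, $|\nabla_{\hat x}W_0|\le C_3|\chi^0|$. If $|\chi^0|\le\rho\le R$, the remainder thus contributes at most $C_3(\eta'+C_{\eta'}\rho)(|\chi^0|^2+|w|^2)$. Choose first $\eta'$ and then $\rho$ so that this coefficient is at most $\frac14$. ∎

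### C. Sums of Squares

Let the quadratic module generated by $g_1,\dots,g_k$ contain a constant minus the sum of the squares of all variables, and put $g_0=1$. We use two known results.

- Every polynomial that is positive on $\{g_i\ge0\text{ for all }i\}$ belongs to the module (Putinar [24]).
- Every symmetric polynomial matrix that is positive definite on this set equals $\sum_{i=0}^kg_iT_i^\top T_i$ for some polynomial matrices $T_i$ (Scherer and Hol [25]).

The hypothesis holds for (17), by adding the first two generators. It holds for (14) because $(2+h)(\bar S-S)+\big((1+h)S-E\big)=(2+h)\bar S-S-E$.

The next lemma is a variant, with parameters, of known representations of polynomials with nondegenerate zeros; cf. [26].

**Lemma A.3.** *Split the variables $(\chi,\nu,s_1,s_2)$ into two groups $z$ and $z'$. Let $G$ be a polynomial without terms of degree below two in $z$. Suppose that, on the set described by (14), $G>0$ wherever $z\ne0$, and the Hessian of $G$ with respect to $z$ is positive definite wherever $z=0$. Then $G\in\mathcal Q$.*

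*Proof.* Write $G=z^\top Qz$ with a symmetric polynomial matrix $Q(z,z')$. The matrices $Q_t=Q+t(|z|^2I-zz^\top)$ also represent $G$, and they are nondecreasing in $t$. At points of the set with $z=0$, they are positive definite. At a point with $z\ne0$, $Q$ is positive on the kernel $\mathbb Rz$ of the added term, so $Q_t\succ0$ for large $t$. By compactness, one $t$ works on the whole set. Hence $Q_t=\sum g_iT_i^\top T_i$, and $G=\sum g_i|T_iz|^2\in\mathcal Q$. ∎

## References

[1] T. H. Scholl, V. Hagenmeyer, and L. Gröll, "What ODE-approximation schemes of time-delay systems reveal about Lyapunov-Krasovskii functionals," *IEEE Trans. Autom. Control*, vol. 69, 2024. arXiv:2202.13122.

[2] M. M. Peet, "Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[3] M. Jones and M. M. Peet, "Converse Lyapunov functions and converging inner approximations to maximal regions of attraction of nonlinear systems," arXiv:2103.12825, 2021.

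[4] V. L. Kharitonov, *Time-Delay Systems: Lyapunov Functionals and Matrices*. Birkhäuser, 2013.

[5] D. Melchor-Aguilar and S.-I. Niculescu, "Estimates of the attraction region for a class of nonlinear time-delay systems," *IMA J. Math. Control Inf.*, vol. 24, 2007.

[6] N. N. Krasovskii, *Stability of Motion*. Stanford Univ. Press, 1963.

[7] A. Chaillet, I. Karafyllis, P. Pepe, and Y. Wang, "The ISS framework for time-delay systems: a survey," *Math. Control Signals Syst.*, vol. 35, 2023.

[8] T. H. Scholl, V. Hagenmeyer, and L. Gröll, "On norm-based estimations for domains of attraction in nonlinear time-delay systems," *Nonlinear Dyn.*, vol. 100, 2020.

[9] M. M. Peet and P.-A. Bliman, "On the conservatism of the sum-of-squares method for analysis of time-delayed systems," *Automatica*, vol. 47, 2011.

[10] M. Bajodek, A. Seuret, and F. Gouaisbaut, "On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation," arXiv:2207.08423, 2022.

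[11] A. Seuret and F. Gouaisbaut, "Hierarchy of LMI conditions for the stability analysis of time-delay systems," *Syst. Control Lett.*, vol. 81, 2015.

[12] A. Papachristodoulou, M. M. Peet, and S. Lall, "Analysis of polynomial systems with time delays via the sum of squares decomposition," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[13] I. El Haskouki and H. Gernandt, "Dissipativity properties of a class of nonlinear time-delay systems via Bessel-Legendre inequalities," arXiv:2607.03808, 2026.

[14] J. Miller, M. Korda, V. Magron, and M. Sznaier, "Peak estimation of time delay systems using occupation measures," arXiv:2303.12863, 2023.

[15] V. I. Zubov, *Methods of A. M. Lyapunov and Their Application*. Noordhoff, 1964.

[16] G. Fantuzzi and D. Goluskin, "Bounding extreme events in nonlinear dynamics using convex optimization," *SIAM J. Appl. Dyn. Syst.*, vol. 19, 2020.

[17] J. C. Willems, "Dissipative dynamical systems part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

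[18] Y. Lin, E. D. Sontag, and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.*, vol. 34, 1996.

[19] K. Ito and R. Teglas, "Legendre-tau approximations for functional differential equations," *SIAM J. Control Optim.*, vol. 24, 1986.

[20] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[21] A. Chaillet, F. Wirth, A. Mironchenko, and L. Brivadis, "For time-invariant delay systems, global asymptotic stability does not imply uniform global attractivity," *IEEE Control Syst. Lett.*, vol. 8, 2024.

[22] R. J. Aumann, "Integrals of set-valued functions," *J. Math. Anal. Appl.*, vol. 12, 1965.

[23] J. B. van den Berg and J. Jaquette, "A proof of Wright's conjecture," *J. Differential Equations*, vol. 264, 2018.

[24] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, vol. 42, 1993.

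[25] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, vol. 107, 2006.

[26] M. Marshall, *Positive Polynomials and Sums of Squares*. Amer. Math. Soc., 2008.
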